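# Doubly exponentially small identified sets in dynamic fixed effects probit models only with generic time effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the dynamic fixed effects probit model whose only regressors are unknown time dummies. The parameters are bounded. The true density of the fixed effect is bounded below by a Gaussian curve, but the researcher leaves its distribution unrestricted. For almost all time dummies, the model is not point-identified for any number of periods $T$. For large $T$, outside a set of time dummies of exponentially small relative volume, the radius of the identified set lies between $\exp(-e^{CT})$ and $\exp(-e^{cT})$. Without time effects and with nonzero state dependence, the radius is at least $\exp(-T^C)$. For generic time dummies and any $\zeta>0$, order $\log\log N$ periods suffice for estimation at the rate $N^{-1/2+\zeta}$.

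## 1 INTRODUCTION

Honoré and Tamer (2006) compute identified sets for the dynamic fixed effects probit model with time dummies. They find that the sets are not points, and that they are remarkably small. Kitazawa (2026) returns to these computations and shows that the logit model is point-identified from five periods under a rank condition. His linear estimators use a lagged outcome as an instrument in the moment conditions of Kitazawa (2022). He also expects probit and logit specifications to give nearly the same identified sets.

This paper proves counterparts of both findings of Honoré and Tamer for the probit model itself. We assume bounded parameters, generic time dummies, and a true density of the fixed effect that is bounded below by a Gaussian curve. Point identification then fails for every $T$, but the identified set shrinks *doubly exponentially*: the iterated logarithm of its inverse radius is of exact order $T$. The bound covers the state dependence parameter and all contrasts of the time dummies. It holds against every alternative distribution of the fixed effect and the initial outcome.

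Time dummies are usually regarded as an obstacle, since they add $T-1$ parameters and make the periods incomparable. Here they are the source of the rate. When they are known to be absent and state dependence is nonzero, the identified set is far larger.

Earlier work does not reach this scale. For the logit model, exact moment conditions are available through functional differencing and related methods (Bonhomme, 2012; Honoré and Weidner, 2020; Dobronyi et al., 2021; Dano, 2023). Chamberlain (2010) shows how special the logit is in the static two-period model. Chernozhukov et al. (2013) prove exponential rates for bounds on average effects under time homogeneity. They, and more recently Botosaru et al. (2026), also document numerically that probit identified sets contract quickly. The closest idea is that of Dhaene and Weidner (2023), who build approximate moment conditions from small eigenvalues and conjecture that the bias can be reduced to any power of $1/T$. Fernández-Val and Weidner (2016) treat the dynamic probit model with time effects when $T$ is proportional to $N$. We know of no earlier rate for the identified set of this model.

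Our proof keeps two features of Kitazawa's method: the statistics are built by linear algebra, and outcomes from other periods serve as instruments. However, the probit model has no logit identities to exploit, and no regressor varies across individuals. We instead prove a rank condition of exponentially large order and show that every parameter value that fits the data inherits it.

Section 2 states the identification results and describes the moment conditions. Section 3 gives their consequences for estimation, and section 4 concludes. The appendices prove the theorems.

## 2 IDENTIFIED SETS AND MOMENT CONDITIONS

We omit the individual subscript. We write $\Phi$ and $\phi$ for the standard normal distribution and density functions, and $\bar\Phi=1-\Phi$.

### 2.1 Model with time dummies

The binary outcomes $y_0,\dots,y_T$ satisfy
$$\Pr(y_t=1\mid \eta,y_0,\dots,y_{t-1})=\Phi(\eta+\gamma y_{t-1}+\delta_t),\qquad 1\le t\le T,$$
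where $\eta$ is the fixed effect and $\delta=(\delta_1,\dots,\delta_T)$ are the time dummies. Let $\theta=(\gamma,\delta)$, let $Q$ be the distribution of $(y_0,\eta)$, and let $P_{\theta,Q}$ be the distribution of the outcomes.

Fix $B\ge2$, as large as desired. The parameter space is $\Theta=[-B,B]^{T+1}$. The following assumptions concern only the true values.

**Assumption 1.** $|\gamma|\le B-1$, and $\delta$ lies in a box $\mathcal D=J_1\times\dots\times J_T$. Each $J_t\subset[-B+1,B-1]$ is an interval of length at least $1/B$.

**Assumption 2.** $Q(\{y_0\}\times d\eta)\ge B^{-1}e^{-B\eta^2}d\eta$ for $y_0=0$. The same holds for $y_0=1$ unless that state has probability zero.

For example, Assumption 2 holds for large $B$ if $\eta$ is normal and $y_0$ follows a probit or logit model in $\eta$.

The identified set is
$$\mathcal I_T=\{\tilde\theta\in\Theta:\ P_{\tilde\theta,\tilde Q}=P_{\theta,Q}\text{ for some distribution }\tilde Q\text{ on }\{0,1\}\times\mathbb R\}.$$
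The fixed effect absorbs the level of the dummies, so we measure distance by
$$d(\tilde\theta,\theta)=\max\Big\{|\tilde\gamma-\gamma|,\ \max_t|(\tilde\delta_t-\tilde\delta_T)-(\delta_t-\delta_T)|\Big\}.$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$ and $\gamma$ and may change from line to line.

**Theorem 1.** *Fix $\gamma$ and $\mathcal D$ as in Assumption 1.*

*(a) For every $T\ge1$, almost every $\delta\in\mathcal D$, and every $Q$ satisfying Assumption 2, the set $\mathcal I_T$ contains a neighborhood of $\theta$.*

*(b) For all sufficiently large $T$, all $\delta\in\mathcal D$ outside a set of relative volume at most $e^{-cT}$, and every $Q$ satisfying Assumption 2,*
$$\exp(-e^{CT})\le\sup_{\tilde\theta\in\mathcal I_T}|\tilde\gamma-\gamma|\le\sup_{\tilde\theta\in\mathcal I_T}d(\tilde\theta,\theta)\le\exp(-e^{cT}).$$

The upper bound is a special case of a global stability inequality.

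**Theorem 2.** *For each $\zeta\in(0,1)$ there are $a,r\in(0,1)$ and $T_0$, depending only on $\zeta,B,\gamma$, with the following property. Let $T\ge T_0$, let $\gamma$ and $\mathcal D$ be as in Assumption 1, and put*
$$L=\lfloor aT\rfloor,\qquad \varepsilon_T=r^{L2^{L-1}}.$$
*For all $\delta\in\mathcal D$ outside a set of relative volume at most $12\cdot2^{-L/4}$, every $Q$ satisfying Assumption 2, every $\tilde\theta\in\Theta$, and every $\tilde Q$,*
$$d(\tilde\theta,\theta)\le\varepsilon_T^{-\zeta}\big(\|P_{\tilde\theta,\tilde Q}-P_{\theta,Q}\|_1+\varepsilon_T\big).\tag{1}$$

Theorem 2 is proved in appendices A to D. With $\zeta=1/2$ it gives the upper bound in Theorem 1. The rest of Theorem 1 is proved in appendix E.

### 2.2 Model without time effects

**Theorem 3.** *Let $\delta=0$, $0<|\gamma|\le B-1$ and $T\ge2$, and let $Q$ satisfy Assumption 2. Then $(\tilde\gamma,0)\in\mathcal I_T$ whenever $|\tilde\gamma-\gamma|\le\exp(-T^C)$.*

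The proof is in appendix E. The theorem shows that the exceptional set in Theorem 1(b) cannot be removed. It also shows that, in long panels, unknown generic time dummies identify $\gamma$ much more sharply than time dummies known to be zero.

### 2.3 Approximate moment conditions

The proof of Theorem 2 has four parts. Let $w$ be a rescaled fixed effect and $n=L2^L$.

1. On $48L$ periods with generic dummies, there are $n$ statistics whose conditional means have a large Wronskian in $w$. This is the rank condition (appendix A).
2. Two such blocks give a polynomial $p$ of low degree and a linear map $u\mapsto f[u]$ from power series to statistics. The conditional mean of $f[u]$ is $p(w)^2u(w)+O(w^{n/2})$ (appendix B).
3. Two such maps $f_1,f_2$ give the approximate moment functions
$$f_1[u]\,f_2[v]-f_1[uv]\,f_2[1].\tag{2}$$
Further blocks supply instruments. They force the conditional mean of (2) to be small under any $\tilde\theta$ that fits the data (appendix C).
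4. Under $\tilde\theta$, the normalized conditional mean of $f_1[u]$ is therefore nearly multiplicative in $u$, and hence nearly an evaluation of $u$ at one point. This matches a value of the fixed effect under $\tilde\theta$ with one under $\theta$. Comparing transition odds at these two values recovers the parameters (appendix D).

The use of conditionally independent blocks follows the logic of repeated measurements (see Hu and Schennach, 2008). The last part uses an elementary case of the stability of multiplicative functionals (see Johnson, 1986).

## 3 ESTIMATION

Let $\hat P$ be the outcome frequencies of $N$ independent individuals. Let $(\hat\theta,\hat Q)$ minimize $\|P_{\tilde\theta,\tilde Q}-\hat P\|_1$, up to $1/N$, over $\tilde\theta\in\Theta$ and all $\tilde Q$. For fixed $\tilde\theta$, this is a linear program in $\tilde Q$ of the kind used by Honoré and Tamer (2006).

**Corollary.** *Let Assumptions 1 and 2 hold, and draw $\delta_1,\delta_2,\dots$ independently and uniformly from $J_1,J_2,\dots$. The following statements hold for almost every draw, conditionally on it.*

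*(a) For each $\zeta\in(0,1/2)$ there is $T_N=O(\log\log N)$ such that the estimator based on periods $0,\dots,T_N$ satisfies $d(\hat\theta,\theta)=O_p(N^{-1/2+\zeta})$.*

*(b) If $T\le c\log\log N$ and $N$ is large, an observationally equivalent structure has $|\tilde\gamma-\gamma|\ge\exp(-\sqrt{\log N})$. No estimator of $\gamma$ converges at a polynomial rate under both the true structure and these alternatives.*

*Proof.* By the Borel–Cantelli lemma, Theorem 1(b) and Theorem 2 apply for all large $T$. It suffices to treat rational $\zeta$.

For (a), use Theorem 2 with $\zeta/2$, and let $T_N$ be the first $T$ with $\varepsilon_T\le N^{-1/2}$. Then $T_N=O(\log\log N)$. Since $\varepsilon_{T+1}\ge\varepsilon_T^3$ for large $T$, we also have $\varepsilon_{T_N}\ge N^{-3/2}$. Moreover,
$$\|P_{\hat\theta,\hat Q}-P_{\theta,Q}\|_1\le2\|\hat P-P_{\theta,Q}\|_1+1/N=O_p\big(2^{T_N/2}N^{-1/2}\big).$$
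The factor $2^{T_N/2}$ is at most a power of $\log N$, so (1) gives the claim.

For (b), apply the lower bound of Theorem 1(b) at $T=\lfloor c\log\log N\rfloor$ with $c$ small. Observational equivalence persists when later periods are dropped. ∎

## 4 DISCUSSION AND CONCLUSION

Under our assumptions, Honoré and Tamer's view that the probit model with time dummies is not point-identified is generically correct at every panel length. Kitazawa's expectation that probit and logit behave almost alike is also correct in long panels, up to a doubly exponentially small error.

The mechanisms are nevertheless opposite. In the logit model, the $2^T$ history probabilities span at most $2T$ dimensions as functions of $\eta$, and their linear dependences are exact moment conditions. In the probit model with generic dummies they are linearly independent. They are numerous enough to approximate analytic functions, up to a common multiplier, to an exponentially large order.

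The results have limits. The constants $c$ and $C$ do not match, and the upper bound says nothing numerically about four or five periods. Assumption 2 excludes discrete true heterogeneity. A linear time trend is not covered, and we do not prove an exact root-$N$ rate.

## APPENDICES

### A Derivation of the rank condition

A *block* is a set of consecutive periods. A *statistic* $X$ on disjoint blocks is a real function of their outcomes that vanishes unless each block ends with outcome 0. This requirement is waived for a block ending at $T$. The *mean* $\langle X\rangle_\theta$ is the expectation of $X$ given $\eta$ when the blocks are run independently, each starting from state 0. Means multiply across disjoint blocks, and $|\langle X\rangle_\theta|\le\|X\|_\infty$ for real $\eta$.

For a large integer $L$, put
$$\ell=48L,\qquad n=L2^L,\qquad R=2^{L/2},\qquad \eta=Rw.$$
We regard means as power series in $w$. For $u=\sum u_jw^j$, write
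$$\|u\|=\sum|u_j|,\qquad |u|_2=\Big(\sum|u_j|^2\Big)^{1/2}.$$
The norm $\|\cdot\|$ is submultiplicative. The notation $u=O(w^j)$ means that the first $j$ coefficients vanish.

For complex $z$ we have $|\Phi(z)|,|\bar\Phi(z)|\le e^{|z|^2}$. Also $\ell R^2=48n$. For statistics on at most $8\ell$ periods, Cauchy's inequalities on $|w|=2$ therefore give
$$\|\langle X\rangle_\theta\|\le e^{Cn}\|X\|_\infty,\qquad \|\langle X\rangle_{\tilde\theta}-\langle X\rangle_\theta\|\le e^{Cn}\|X\|_\infty\|\tilde\theta-\theta\|_\infty.\tag{3}$$
The first bound holds for complex parameters of modulus at most $R$. The second follows from it, by Cauchy's inequality in the parameters, when they have modulus at most $3B$.

We use two published inequalities for a polynomial $P$ of total degree at most $s$ in $\ell$ variables.

- If $E$ is a subset of relative volume $\omega$ in a convex body $K\subset\mathbb R^\ell$, then $\sup_K|P|\le(4\ell/\omega)^s\sup_E|P|$ (Brudnyi and Ganzburg, 1973).
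- For $z\in\mathbb C^\ell$, $|P(z)|\le(1+2\|z\|_\infty)^s\sup_{[-1,1]^\ell}|P|$. This follows from Siciak's formula for the extremal function of a cube (Klimek, 1991, chapter 5).

**Lemma 1.** *For large $L$, any block of $\ell$ periods carries $n$ statistics, bounded by $C^L$ and not depending on $\delta$, with the following property. Let $D(\delta)$ be the determinant of the first $n$ Taylor coefficients of their means. Then $|D(\delta)|\ge e^{-Cn^2}$ outside a subset of $\mathcal D$ of relative volume at most $2^{-L/4}$.*

*Proof.* We find one complex vector of dummies at which $D$ is large, and then propagate the bound.

*Step 1: eight dynamic periods can imitate one static period.* Consider two periods with dummies $(d_1,d_2)$, entered from state 0. The ratio of the probabilities of the outcomes $(1,0)$ and $(0,0)$ is
$$\frac{\Phi(\eta+d_1)\,\bar\Phi(\eta+d_2+\gamma)}{\bar\Phi(\eta+d_1)\,\bar\Phi(\eta+d_2)}.$$
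Take four such cells, with dummies $(0,-\gamma)$, $(0,0)$, $(-\gamma,0)$ and $(\gamma,0)$. Put $x_0=\Phi(\eta)$, $x_\pm=\Phi(\eta\pm\gamma)$ and $\bar x=1-x$. The four ratios are
$$\varrho_1=\frac{x_0}{\bar x_-},\qquad \varrho_2=\frac{x_0\bar x_+}{\bar x_0^2},\qquad \varrho_3=\frac{x_-\bar x_+}{\bar x_-\bar x_0},\qquad \varrho_4=\frac{x_+}{\bar x_0}.$$
Direct calculation gives
$$\varrho_1\varrho_2-\varrho_2\varrho_3=\xi x_0,\qquad \varrho_2-\varrho_1\varrho_2-\varrho_3+\varrho_3\varrho_4=\xi\bar x_0,\qquad \xi=\frac{\bar x_+(x_0\bar x_0-x_-\bar x_+)}{\bar x_0^3\,\bar x_-}.$$
After multiplication by the probability of eight zeros, each monomial on the left is a history probability. The sum of the two identities and the first identity thus give bounded statistics $e^0,e^1$ with means $v(\eta)$ and $v(\eta)\Phi(\eta)$.

The function $v$ is entire, being a mean. Its value $v(0)$ is a positive multiple of $\frac14-\Phi(-\gamma)^2$, so $v(0)\ne0$ when $\gamma\ne0$. When $\gamma=0$, use the histories $10000000$ and $00000000$ instead, which give $v=\bar\Phi^7$.

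Adding $z$ to all eight dummies replaces $\eta$ by $\eta+z$. Call the result a *unit at $z$*. A *pair at $z$* consists of units at $z$ and $z+h$. We say that it is *off* when we use $e^0\otimes e^0$, and *on* when we use $e^0\otimes e^1-e^1\otimes e^0$. Switching it on multiplies its mean by
$$\Phi(\eta+z+h)-\Phi(\eta+z)=h\phi(\eta+z)+O(h^2).$$

*Step 2: a large determinant.* Divide the block into three groups of $L$ pairs. Place the first two groups at 0. Place pair $j$ of the third group at $-\sigma2^{j-L}$, for $0\le j<L$.

Define a statistic for each $0\le b<L$ and $0\le i<2^L$ as follows. Switch on the first $b$ pairs of the first group. For each $j$, switch on pair $j$ of the third group if binary digit $j$ of $i$ is 1, and pair $j$ of the second group otherwise. All other pairs are off. These $n$ statistics do not depend on $h$ or $\sigma$.

At the dummies just specified, their means are
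$$h^{b+L}\Big(V_\sigma(\eta)\,k_i(\sigma)\,\phi(\eta)^{b+L}e^{\sigma i\eta/2^L}+O(h)\Big).$$
Here $V_\sigma$ is common to all of them, $V_0(0)=v(0)^{6L}$, and the constants $k_i(\sigma)$ satisfy $k_i(0)=1$.

A common factor multiplies the determinant by the $n$th power of its value at zero. For fixed $b$, unit triangular column operations replace $e^{\sigma i\eta/2^L}$ by $(e^{\sigma\eta/2^L}-1)^i$. Put $N_1=2^L\sum_b(b+L)\le2Ln$ and $N_2=n(2^L-1)/2$. The coefficient of $h^{N_1}\sigma^{N_2}$ in $D$ then has modulus
$$|v(0)|^{6Ln}\,(2\pi)^{-N_1/2}\,2^{-LN_2}\,R^{n(n-1)/2}\,|W|,\tag{4}$$
where $W$ is the determinant of the first $n$ Taylor coefficients, in $\eta$, of the functions $\eta^ie^{-b\eta^2/2}$.

Separating even and odd powers gives $|W|=W_0^2$. Here $W_0$ is the corresponding determinant, in $z$, of the functions $z^je^{-bz/2}$ with $j<2^{L-1}$ and $b<L$. The confluent Vandermonde formula gives
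$$|W_0|=\frac{\big(\prod_{j<2^{L-1}}j!\big)^L}{\prod_{j<n/2}j!}\prod_{b<b'}\Big(\frac{b'-b}2\Big)^{4^{L-1}}.$$
We have $\sum_{b<b'}\log(b'-b)\ge\frac12L^2\log L-CL^2$ and $\sum_{j<n/2}\log j!\le\frac18n^2\log n$. Hence
$$\log|W|\ge-\tfrac14n^2\log(n/L)-Cn^2=-\tfrac12n^2\log R-Cn^2.$$
Since $LN_2\le n^2/2$, the quantity (4) is at least $e^{-Cn^2}$.

Cauchy's inequality on $|h|=|\sigma|=1$ now yields $\delta^*\in\mathbb C^\ell$ with $\|\delta^*\|_\infty\le B+2$ and $|D(\delta^*)|\ge e^{-C_1n^2}$. By (3), we may enlarge $C_1$ so that $|D|\le e^{C_1n^2}$ on $\|\delta\|_\infty\le R$.

*Step 3: propagation.* Let $s=\lceil12C_1n^2/\log R\rceil$. On $\|\delta\|_\infty\le B+2$, the Taylor polynomial of $D$ of total degree less than $s$ has error at most
$$\tau=2e^{C_1n^2}\big((B+2)/R\big)^s.$$
Suppose that $|D|\le\tau$ on a subset of the box of relative volume at least $R^{-1/2}$. The two polynomial inequalities then give, for large $L$,
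$$|D(\delta^*)|\le3\tau(C\ell R^{1/2})^s\le6e^{C_1n^2}R^{-s/4}\le6e^{-2C_1n^2}.$$
This is a contradiction. Since $\tau\ge R^{-s}\ge e^{-Cn^2}$ and $R^{-1/2}=2^{-L/4}$, the lemma follows. ∎

### B Derivation of the linear maps

Lemma 1 still allows a small fraction of the singular values to be tiny. The next lemma removes this defect at the price of a single polynomial multiplier. Its proof adapts Flanders's (1962) argument for spaces of low-rank matrices, made quantitative by maximizing a determinant as in Lewis (1979).

**Lemma 2.** *Let $n$ be any even integer and $k$ a positive integer with $8k+2\le n$. Let $(F_i)_{i<n}$ and $(G_j)_{j<n}$ be families of real power series. Suppose that, for each family, the matrix of the first $n$ coefficients has at most $k$ singular values below $\tau>0$.*

*Then there are a real polynomial $p$, with $\deg p\le2k$ and $|p|_2=1$, and a linear map $u\mapsto(W_{ij}[u])$ on real power series, such that*
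$$\sum_{i,j}W_{ij}[u]F_iG_j=p^2u+O(w^{n/2}),\qquad \sum_{i,j}|W_{ij}[u]|\le4n^22^n\tau^{-2}\|u\|.$$
*The map depends only on the first $n/2$ coefficients of $u$.*

*Proof.* For each family, take the span of the left singular vectors whose singular values are at least $\tau$. This gives subspaces $U_1,U_2$ of codimension at most $k$ among the polynomials of degree less than $n$. Each $g\in U_1$ equals $\sum\beta_iF_i+O(w^n)$ with $\sum|\beta_i|\le\sqrt n\,|g|_2/\tau$. The same holds for $U_2$ and the $G_j$.

Let $\mathcal K$ be the convex hull of the products $g_1g_2$ with $g_i\in U_i$ and $|g_i|_2\le1$. It suffices to find $p$ such that
$$p^2w^j\in4n2^n\,\mathcal K\qquad\text{for all }j<n/2.\tag{5}$$
Indeed, (5) defines $W[w^j]$ for $j<n/2$. We set $W[w^j]=0$ for $j\ge n/2$ and extend linearly.

Put $h=n/2$ and fix $\Lambda>0$. Let $\mathcal N_\Lambda$ be the set of linear functionals $\nu$ on polynomials of degree at most $2n-2$ such that $|\nu|\le1$ on $\mathcal K$ and $|\nu(w^j)|\le\Lambda$ for all $j$. Let $H_\nu=(\nu(w^{i+j}))_{i,j<h}$. The set
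$$\mathcal C=\{H_\nu+S:\ \nu\in\mathcal N_\Lambda,\ \|S\|_{\rm op}\le1\}$$
is compact, convex and symmetric, and it contains the identity matrix. Choose $M=H_\mu+S\in\mathcal C$ to maximize $|\det M|$. Then $M$ is invertible.

For $\nu\in\mathcal N_\Lambda$ and unit vectors $x,y$, write
$$\det(M+zH_\nu+z'xy^\top)/\det M=A_0(z)+z'A_1(z).$$
For $z,z'\in[-1,1]$ the matrix on the left lies in $2\mathcal C$. Hence $|A_0|,|A_1|\le2^h$ on $[-1,1]$. Both polynomials have degree at most $h$, so Bernstein's inequality bounds their derivatives at zero by $h2^h$.

Near zero, $A_1/A_0=y^\top(M+zH_\nu)^{-1}x$, and $A_0(0)=1$. Differentiating at zero gives
$$\|M^{-1}H_\nu M^{-1}\|_{\rm op}\le2h4^h=n2^n.\tag{6}$$

Choose $p\in U_1$ with $\deg p\le2k$, $|p|_2=1$, and $\mu(pg)=0$ for all $g\in U_2^\perp$. This is possible because there are at most $2k$ linear conditions on $2k+1$ coefficients. Then $|\mu(pg)|\le|g|_2$ for every $g$ of degree less than $n$.

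For $i<h-2k$, let $x_i\in\mathbb R^h$ be the coefficient vector of $pw^i$. The last inequality gives $|H_\mu x_i|_2\le1$. Since $H_\mu$ is symmetric, $|Mx_i|_2\le2$ and $|M^\top x_i|_2\le2$. By (6),
$$|\nu(p^2w^{i+i'})|=|x_{i'}^\top H_\nu x_i|\le4n2^n\qquad(\nu\in\mathcal N_\Lambda).$$
The sums $i+i'$ cover every $j<n/2$, because $8k+2\le n$.

Let $\Lambda\to\infty$ along a sequence on which $p$ converges. For the limit $p$, the bound holds for every $\nu$ with $|\nu|\le1$ on $\mathcal K$. Since $\mathcal K$ is compact, convex and symmetric, the separation theorem gives (5). ∎

### C On instruments under an alternative parameter

**Constants.** We first choose $\kappa>0$ small, depending only on $\zeta$. We then choose $r>0$ small, depending on $\kappa,B,\gamma$. Finally we take $T$ large, so that in particular $T\le n$. Put
$$a=r^{2+\kappa},\quad L=\lfloor aT\rfloor,\quad \varepsilon=r^{n/2},\quad \Gamma=r^{-\kappa n},\quad m=200\lceil\sqrt\kappa\,n/200\rceil.$$

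Write $X\lesssim Y$ for $X\le\Gamma^KY$, where $K$ denotes a numerical constant independent of all these choices. Two rules follow.

- By the choice of $r$, every factor $e^{Cn/\kappa}$ is at most $\Gamma$.
- Since $\Gamma^K\le r^{-K\sqrt\kappa\,m}$, the choice of $\kappa$ makes $\Gamma^K$ negligible against any fixed numerical power of $r^{-m}$.

Write $|u|_r=\max_{|w|\le r}|u(w)|$, with $w$ complex. If $u=O(w^j)$, then $|u|_r\le r^j\|u\|$. For real polynomials $p,q$ of degree at most $n$,
$$|p|_r^2\ge\sum p_j^2r^{2j},\qquad |p|_r|q|_r\lesssim|pq|_r,\qquad |p|_r^2\lesssim\int_{-r^{1+\kappa}}^{r^{1+\kappa}}p^2\,dw.\tag{7}$$
The first is Parseval's inequality. The second holds because the Mahler measure on $|w|=r$ is multiplicative and lies between $2^{-\deg p}|p|_r$ and $|p|_r$. The third follows by expanding $p$ in the Legendre polynomials of the interval, which are at most $(Cr^{-\kappa})^n$ on the disc.

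**Layout.** A *station* consists of a *padding* of $2\lfloor T/8\rfloor$ periods and three *double blocks* of $2\ell$ periods each. Two of the double blocks are *instrument blocks*, and the third is the *moment block*. Place one station strictly before period $\lfloor T/2\rfloor$ and another strictly after it. Any two consecutive periods then avoid at least one station.

Exclude those $\delta$ for which Lemma 1 fails on any of the twelve blocks of length $\ell$. This is the exceptional set in Theorem 2.

For the remaining $\delta$, each Taylor matrix in Lemma 1 has singular values at most $e^{Cn}$ and determinant at least $e^{-Cn^2}$ in modulus. At most $\kappa n$ of its singular values are therefore below $\Gamma^{-1}$. By Lemma 2, each double block has a polynomial $p$ and a linear map $u\mapsto f[u]$ into statistics such that
$$\langle f[u]\rangle_\theta=p^2u+O(w^{n/2}),\qquad \|f[u]\|_\infty\lesssim\|u\|,\qquad f[u]=0\ \text{ if }u=O(w^{n/2}).\tag{8}$$
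Here $\deg p\le2\kappa n$ and $|p|_2=1$, so $|p|_r\gtrsim1$ by (7).

**The alternative.** Fix $(\tilde\theta,\tilde Q)$. Shift its dummies and its fixed effect so that $\tilde\delta_T=\delta_T$. Its parameters are then bounded by $3B$. Put
$$\rho=\|\tilde\theta-\theta\|_\infty=d(\tilde\theta,\theta),\qquad \Delta=\|P_{\tilde\theta,\tilde Q}-P_{\theta,Q}\|_1.$$
For small $\kappa$ we have $r^{-4m}\le\varepsilon^{-\zeta}$. To prove (1), it is therefore enough to derive a contradiction from
$$\Delta+\varepsilon<\rho\,r^{4m}.\tag{9}$$
We assume (9) until the end of appendix D.

**Localization.** Take a statistic $X$ whose blocks avoid the padding of one station. Multiply it by the indicator of the following event: $y_0=0$, that padding shows $1,0,\dots,1,0$, and every other period outside the blocks of $X$ shows 0.

By the Markov property, the product has expectation $\int\langle X\rangle_\theta\,d\nu$ under the truth. Here $\nu$ is the measure $Q(\{0\}\times\cdot)$, expressed in $w$ and weighted by the transition probabilities of the prescribed periods. Define $\tilde\nu$ in the same way for the alternative. Both measures have mass at most 1, and they depend on $X$ only through its blocks.

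For $|\eta|\ge8B$, each pair $1,0$ in the padding has probability at most $e^{-\eta^2/8}$. Hence both measures give the set $|w|>r$ mass at most
$$\exp(-\lfloor T/8\rfloor R^2r^2/8)\le\exp(-r^{-\kappa}n/100)\le r^n.$$
This is why no tail condition on $\tilde Q$ is needed. From now on we restrict both measures to $[-r,r]$, and obtain
$$\Big|\int\langle X\rangle_\theta\,d\nu-\int\langle X\rangle_{\tilde\theta}\,d\tilde\nu\Big|\le(\Delta+\varepsilon)\|X\|_\infty.\tag{10}$$

The weight defining $\nu$ is at least $e^{-CT(1+\eta^2)}$, and $T\eta^2\le2n$ for $|w|\le r^{1+\kappa}$. By Assumption 2, $\nu$ dominates $e^{-Cn}dw$ on that interval. Thus (7) gives, for real polynomials $q$,
$$|q|_r^2\lesssim\int q^2\,d\nu\qquad(\deg q\le n).\tag{11}$$

**Lemma 3.** *Assume (9). Let $Z$ be a statistic on at most $4\ell$ periods that avoid the padding and the instrument blocks of one station. If $\langle Z\rangle_\theta=O(w^{n/2})$, then*
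$$|\langle Z\rangle_{\tilde\theta}|_r\lesssim\rho\,r^{m/5}\|Z\|_\infty.$$

*Proof.* Normalize $\|Z\|_\infty=1$. Let $(f_1,p_1)$ and $(f_2,p_2)$ be given by (8) on the two instrument blocks. Define $\nu,\tilde\nu$ for these blocks together with those of $Z$. For $i,j<m$, put
$$F_i=\langle f_1[w^i]\rangle_{\tilde\theta},\qquad G_j=\langle f_2[w^j]\rangle_{\tilde\theta}.$$
By (3), $\|F_i\|,\|G_j\|\lesssim1$.

*Step 1: an observable determinant.* Let $\omega$ and $\tilde\omega$ be the means, under $\theta$ and $\tilde\theta$, of the indicator that all periods of $Z$ show 0. On $[-r,r]$ we have $\omega\gtrsim1$ and $0<\tilde\omega\le1$. Define the $m\times m$ matrices
$$M_{ij}=\int w^{i+j}(p_1p_2)^2\omega\,d\nu,\qquad \tilde M_{ij}=\int F_iG_j\tilde\omega\,d\tilde\nu.$$
By (8), (9) and (10), $|M_{ij}-\tilde M_{ij}|\lesssim r^{4m}$.

By (7) and (11), the matrix $(r^{-i-j}M_{ij})$ has least eigenvalue $\gtrsim1$. The perturbation, scaled in the same way, has norm $\lesssim r^{2m}$. Therefore
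$$|\det\tilde M|\ge\Gamma^{-Km}r^{m(m-1)}.\tag{12}$$

*Step 2: the measure $\tilde\nu$ is spread out.* Andréief's identity, the integral form of the Cauchy–Binet formula, states that
$$\det\tilde M=\frac1{m!}\int\det[F_i(w_l)]\,\det[G_j(w_l)]\prod_{l=1}^m\tilde\omega(w_l)\,d\tilde\nu(w_l).$$
Each determinant in the integrand is the Vandermonde determinant times a determinant of divided differences. By Cauchy's formula on the unit circle, these divided differences are $\lesssim(1-r)^{-m}\lesssim1$. Applying the identity again, (12) gives
$$\det\Big[\int w^{i+j}d\tilde\nu\Big]_{i,j<m}\ge\Gamma^{-Km}r^{m(m-1)}.$$

Let $q$ be real and monic of degree $e\le m/2$. Compute this Gram determinant in the basis $1,\dots,w^{e-1},q,wq,\dots,w^{m-e-1}q$. Hadamard's inequality bounds it by
$$r^{m(m-1)}\Big(r^{-2e}\int q^2d\tilde\nu\Big)^{m-e}.$$
Hence $\int q^2d\tilde\nu\gtrsim r^{2e}$.

Now let $q$ be any nonzero real polynomial of degree at most $m/2$. Write $q=q_1q_2$, where $q_1$ is monic and collects the roots in $|w|\le2r$. Then $|q_1|_r\le(3r)^{\deg q_1}$, and $|q_2|$ varies by a factor of at most $3^m$ on $|w|\le r$. It follows that
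$$|q|_r^2\lesssim\int q^2\,d\tilde\nu\qquad(\deg q\le m/2).\tag{13}$$

*Step 3: the alternative inherits the rank condition.* Put $k=m/100$. We claim that the matrix of the first $m$ coefficients of the $F_i$ has at most $k$ singular values below $r^k$. By symmetry, the same then holds for the $G_j$.

Let $A^F,A^G$ be the full coefficient matrices, with rows indexed by powers of $w$. For a set $I$ of $m$ rows, put $x(I)=\sum_{i\in I}i-m(m-1)/2$. Since $|\int w^j\tilde\omega\,d\tilde\nu|\le r^j$, the Cauchy–Binet formula gives
$$|\det\tilde M|\le m!\,r^{m(m-1)}\sum_I|\det A^F_I|\,r^{x(I)}\sum_I|\det A^G_I|\,r^{x(I)}.$$
All these minors are at most $\Gamma^{Km}$. Also
$$\sum_Ir^{x(I)/2}=\prod_{i=1}^m(1-r^{i/2})^{-1}\le2.$$

Suppose the claim fails. After an orthogonal change of columns, $k$ columns of $A^F$ have their first $m$ entries bounded by $r^k$. Let $e$ be the number of elements of $I$ that are at least $m$.

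- If $e\le k/2$, every term of $\det A_I^F$ contains at least $k/2$ of these small entries. Hence $|\det A^F_I|\le\Gamma^{Km}r^{k^2/2}$.
- If $e>k/2$, then $x(I)\ge e^2>k^2/4$.

In both cases $|\det A^F_I|\,r^{x(I)}\le\Gamma^{Km}r^{k^2/8}r^{x(I)/2}$. Thus $|\det\tilde M|\le\Gamma^{Km}r^{m(m-1)+k^2/8}$. This contradicts (12) for small $\kappa$, and the claim follows.

*Step 4: an instrument that produces a square.* Write
$$\langle Z\rangle_{\tilde\theta}=\langle Z\rangle_\theta+\rho s.$$
By (3), $\|s\|\lesssim1$. Apply Lemma 2 to the $F_i$ and $G_j$, with $m$ in place of $n$, $\tau=r^k$, and $u=s$. It gives a polynomial $\tilde p$, with $\deg\tilde p\le2k$ and $|\tilde p|_2=1$, and the instrument
$$X=\sum_{i,j}W_{ij}[s]\,f_1[w^i]f_2[w^j],\qquad \|X\|_\infty\lesssim r^{-2k},\qquad \langle X\rangle_{\tilde\theta}=\tilde p^2s+O(w^{m/2}).$$

Apply (10) to $XZ$, and use $|\langle Z\rangle_\theta|_r\lesssim\varepsilon$ and (9). We obtain
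$$\rho\int(\tilde ps)^2d\tilde\nu\lesssim r^{-2k}\big(\rho r^{m/2}+\Delta+\varepsilon\big)\lesssim\rho\,r^{0.48m}.$$

Let $s_*$ be the part of $s$ of degree less than $m/4$, so that $|s-s_*|_r\lesssim r^{m/4}$. By (7) and (13),
$$r^{2k}|s_*|_r\le|\tilde p|_r|s_*|_r\lesssim|\tilde ps_*|_r\lesssim r^{0.24m}.$$
Hence $|s|_r\lesssim r^{0.22m}$. Since $\varepsilon<\rho r^{4m}$, the lemma follows. ∎

### D Recovery of the original parameters

In this appendix, $f_1,f_2$ denote the maps (8) on the two moment blocks. Put $\tau=\rho r^{m/5}$.

*Step 1: matching the fixed effects.* By (7), (8) and (11), $\int\langle f_1[1]f_2[1]\rangle_\theta\,d\nu\gtrsim1$. By (9) and (10), the same bound holds under the alternative. Each of the two means is $\lesssim1$ on $[-r,r]$. Hence there is a real $w_0\in[-r,r]$ at which both $\langle f_1[1]\rangle_{\tilde\theta}$ and $\langle f_2[1]\rangle_{\tilde\theta}$ have modulus $\gtrsim1$.

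Define the real linear functionals
$$\chi_i(u)=\frac{\langle f_i[u]\rangle_{\tilde\theta}(w_0)}{\langle f_i[1]\rangle_{\tilde\theta}(w_0)},\qquad i=1,2.$$
By (8), the moment function (2) has true mean $O(w^{n/2})$. Lemma 3 therefore gives
$$|\chi_1(u)\chi_2(v)-\chi_1(uv)|\le\tau_1\|u\|\|v\|,\qquad \tau_1\lesssim\tau.\tag{14}$$
In particular, $n\tau_1<1$.

Put $x=\chi_2(w)$ and $\beta_j=\chi_1(w^j)$. Then
$$\beta_0=1,\qquad |\beta_{j+1}-x\beta_j|\le\tau_1,\qquad \beta_j=0\ \text{ for }j\ge n/2.$$
If $|x|>1$, then $|\beta_j|\le|\beta_{j+1}|+\tau_1$ for all $j$, which gives $1\le n\tau_1/2$. Hence $|x|\le1$.

Induction now gives $|\beta_j-x^j|\le j\tau_1$ for $j\le n/2$. In particular, $|x|^j\le n\tau_1/2$ for $j\ge n/2$. By linearity, and by (14) with $u=1$ for $\chi_2$, we conclude that
$$|\chi_i(u)-u(x)|\lesssim\tau\|u\|,\qquad i=1,2.\tag{15}$$

*Step 2: matching the odds.* Take two consecutive periods and two histories on them. Both histories must end in 0 unless the second period is $T$. Let $e_0,e_1$ be their indicators. Let $u_0,u_1$ be their means under $\theta$, and $\tilde u_0,\tilde u_1$ their means under $\tilde\theta$.

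Choose a station $i$ that avoids these periods. The statistic
$$e_0\,f_i[u_1]-e_1\,f_i[u_0]$$
has supremum norm $\lesssim1$ and true mean $O(w^{n/2})$. Lemma 3 and (15) give
$$|\tilde u_0(w_0)u_1(x)-\tilde u_1(w_0)u_0(x)|\lesssim\tau.$$
All four probabilities are at least $e^{-CR^2}\gtrsim1$. Therefore
$$\Big|\log\frac{\tilde u_1(w_0)}{\tilde u_0(w_0)}-\log\frac{u_1(x)}{u_0(x)}\Big|\lesssim\tau.\tag{16}$$

*Step 3: matching the parameters.* Put
$$z_t=Rx+\delta_t,\qquad \tilde z_t=Rw_0+\tilde\delta_t,\qquad \psi=\log(\Phi/\bar\Phi),\qquad \lambda=\log\bar\Phi.$$
We use the standard bounds $\psi'\ge c$, $|\lambda''|\le1$ and $|\lambda'(z)|\le1+|z|$.

In periods $T-1,T$, compare the histories $(y,1)$ and $(y,0)$ for $y=0,1$. Their log ratio is $\psi(z_T+\gamma y)$. Thus (16) gives
$$|\tilde z_T-z_T|\lesssim\tau,\qquad |\tilde\gamma-\gamma|\lesssim\tau.$$

In periods $t,t+1$, compare $(1,0)$ and $(0,0)$. Their log ratio is
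$$\psi(z_t)+\lambda(z_{t+1}+\gamma)-\lambda(z_{t+1}).$$
The function $z\mapsto\lambda(z+\gamma)-\lambda(z)$ is $B$-Lipschitz. Replacing $\tilde\gamma$ by $\gamma$ changes the log ratio by at most $CR|\tilde\gamma-\gamma|\lesssim\tau$. Hence, with the same $K$ for all $t<T$,
$$|\tilde z_t-z_t|\le C|\tilde z_{t+1}-z_{t+1}|+\Gamma^K\tau.$$
Backward induction costs a factor $e^{CT}\le e^{Cn}\le\Gamma$. Thus $\max_t|\tilde z_t-z_t|\lesssim\tau$.

Since $\delta_t-\delta_T=z_t-z_T$, and likewise for the alternative, we obtain
$$\rho\lesssim\tau=\rho r^{m/5}.$$
This is impossible, because $\rho>0$ by (9) and $\Gamma^Kr^{m/5}<1$. So (9) is false, and Theorem 2 is proved. ∎

### E On the failure of point identification

**Lemma 4.** *Let $u_1,\dots,u_J$ be products of at most $T$ factors of the form $\Phi(\eta+z)$ or $\bar\Phi(\eta+z)$, with real shifts $|z|\le2B$. Let $k_j$ be the number of $\Phi$ factors in $u_j$, and let $S_j$ be the sum of their shifts. Suppose that, for some $\sigma\in(0,1]$, we have $|S_i-S_j|\ge\sigma$ whenever $i\ne j$ and $k_i=k_j$.*

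*Then the Gram matrix of the $u_j$ in $L^2[-1,1]$ has least eigenvalue at least $\exp(-(2JT/\sigma)^C)$.*

*Proof.* For $x\ge4BT+1$, the normal tail bounds give $|\log u_j(-x)-E_j(x)|\le CT$, where
$$E_j(x)=-k_j(x^2/2+\log x)+S_jx.$$
On this half-line, each difference $E_i-E_j$ with $i\ne j$ has derivative of modulus at least $\sigma$.

Let $f=\sum\beta_ju_j$ with $\sum\beta_j^2=1$. Consider the points $x$ of the half-line at which two nonzero terms of $f(-x)$ are within a factor $2J$ of each other in modulus. They have measure at most $CJ^2(T+\log J)/\sigma$. Put $X=(2JT/\sigma)^{C_2}\ge4$, with $C_2$ large. At some $x\le X$, the largest term is then at least twice the sum of the moduli of the others. At that point,
$$|f(-x)|\ge e^{-CTX^2}.$$

On the complex disc of radius $X^2$, $|f|\le e^{CTX^4}$. Truncate its Taylor series below degree $s$ and apply Chebyshev's growth inequality. This gives
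$$|f(-x)|\le(2X)^s\max_{[-1,1]}|f|+4e^{CTX^4}(2/X)^s.$$
Take $s=\lceil C_3TX^4\rceil$, with $C_3$ large enough that the last term is below $|f(-x)|/2$. Then $\max_{[-1,1]}|f|\ge\exp(-X^C)$. Since $|f'|\le JT$ on the real line, $\int_{-1}^1f^2$ satisfies a bound of the same form. ∎

**Construction of equivalent structures.** Fix an initial state $y_0$ of positive probability. Suppose that the history probabilities given $(y_0,\eta)$ are linear combinations of the entries of a vector $u(\eta)$ as in Lemma 4, with coefficients that do not depend on the parameters. Let $\lambda_*>0$ be the least eigenvalue of its Gram matrix.

Let $\tilde u$ and $\tilde H$ be the vector and its Gram matrix at a parameter $\tilde\theta$ with $\|\tilde\theta-\theta\|_\infty\le\rho$. Each entry of $u-\tilde u$ is at most $2T\rho$ in modulus, uniformly in $\eta$. Suppose that
$$\rho\le\frac{e^{-B}\lambda_*}{16BJT}.\tag{17}$$
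Then $\tilde H$ has least eigenvalue at least $\lambda_*/2$. Define
$$\tilde Q(\{y_0\}\times d\eta)=Q(\{y_0\}\times d\eta)+\mathbf 1\{|\eta|\le1\}\,\tilde u(\eta)^\top\tilde H^{-1}b\,d\eta,\qquad b=\int(u-\tilde u)\,Q(\{y_0\}\times d\eta).$$

The added density has modulus at most $4JT\rho/\lambda_*$. By Assumption 2 and (17), the new measure is nonnegative. By construction, the integral of $\tilde u$ against it equals the integral of $u$ against the old measure. All history probabilities therefore agree, and so does their sum, the mass of $y_0$. Doing this for each initial state that occurs gives $P_{\tilde\theta,\tilde Q}=P_{\theta,Q}$.

*Proof of Theorem 1(a) and of the lower bound in Theorem 1(b).* Let the $u_j$ be the $J=2^T$ history probabilities. The sum of shifts for the history $y$ is
$$S(y)=\sum_ty_t(\delta_t+\gamma y_{t-1}).$$
For distinct histories with the same $y_0$, the difference of these sums has coefficient $\pm1$ on some $\delta_t$. For almost every $\delta$ the sums are thus distinct. Lemma 4 and the construction above then give (a).

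By a union bound, the sums are separated by $\sigma=8^{-T}$, for both initial states, outside a set of relative volume at most $2B4^T\sigma=2B2^{-T}$. Outside that set, (17) holds with $\rho=\exp(-e^{CT})$. This gives the lower bound. The exceptional set in (b) is the union of this set and the one in Theorem 2. ∎

*Proof of Theorem 3.* When $\delta=0$, the history probabilities are linear combinations of the functions $\Phi(\eta)^i\Phi(\eta+\gamma)^j$ with $i+j\le T$. The coefficients do not depend on $\gamma$. Lemma 4 applies with $J\le(T+1)^2$ and $\sigma=\min(|\gamma|,1)$. Hence (17) holds with $\rho=\exp(-T^C)$, and the construction applies to $\tilde\theta=(\tilde\gamma,0)$. ∎
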